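\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PH}{\mathcal{P}_H^3(\mathbf{c},\boldsymbol{\ell})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Volume of the Trilinear Hull over a General Box:\\
A Short Proof via an Exact Integration Rule}
\author{Claude}
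\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex relaxations of a product of three variables are commonly judged by comparing their volume with that of the convex hull of the graph. Makhoul and Speakman determined this hull volume for every box domain. They used mixed volumes and a case analysis, and obtained six formulae. We give a short elementary proof that treats all boxes at once. By summing the angles in a triangulated triangle, we show that the volume is a fixed linear combination of the gaps between the concave and convex envelopes at seven points: the center of the box and the centers of its facets. These gaps can be read off from the monomial. The outcome is a single formula, and the six known cases are the six possible positions of the number $1$ in a chain of five numbers.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spatial branch-and-bound solves a nonconvex optimization problem by bounding it with convex problems over smaller and smaller boxes. In the factorable approach of McCormick \cite{McC}, the convex problems are assembled from relaxations of the graphs of a few basic functions. One of these is the trilinear monomial $x_1x_2x_3$.

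\subsection{Volume as a measure of relaxation strength}

Lee and Morris \cite{LM} proposed comparing relaxations by their volumes. Every convex relaxation of a graph contains the convex hull of that graph, so the hull volume is the natural point of reference. For a box with centers $c_i\in\R$ and half-lengths $\ell_i>0$, the trilinear hull is
\[
\PH:=\conv\{(f,x_1,x_2,x_3)\in\R^4 : f=x_1x_2x_3,\ |x_i-c_i|\le\ell_i,\ i=1,2,3\}.
\]
It is a polytope \cite{Rik}, and its facets were described by Meyer and Floudas \cite{MF1,MF2}.

\subsection{Existing volume results}

Speakman and Lee \cite{SL} computed the volume of $\PH$ for nonnegative boxes by triangulating the four-dimensional polytope. Speakman and Averkov \cite{SA} gave a second proof using mixed volumes. Makhoul and Speakman \cite{MS} then carried the mixed volume method through for all boxes, using the parameters $c_i$ and $\ell_i$ at Averkov's suggestion. In another direction, Lee, Skipper and Speakman \cite{LSS} treat products of any number of nonnegative variables when at most one lower bound is positive.

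To state the result of \cite{MS}, put $r_i:=|c_i|/\ell_i$ and number the variables so that
\begin{equation}\label{eq:order}
0\le r_1\le r_2\le r_3. \tag{$\Omega$}
\end{equation}

\begin{theorem}[Theorem 6 and Lemma 2 in \cite{MS}]\label{thm:MS}
If \eqref{eq:order} holds, then $\vol_4(\PH)$ equals $\ell_1^2\ell_2^2\ell_3^2$ times
\[
\begin{cases}
\frac83(r_1+2r_2+2r_3), & \text{if } r_1\ge1,\\[0.3em]
\frac83(2r_2+2r_3+1), & \text{if } r_1<1,\ r_2\ge1,\\[0.3em]
\frac83(r_2+2r_3+2), & \text{if } r_2<1,\ r_3\ge1,\\[0.3em]
\frac83(r_2+r_3+3), & \text{if } r_3<1,\ r_1+r_2+r_3\ge1,\ r_2+r_3\ge1+r_1,\\[0.3em]
\frac43(r_1+r_2+r_3+7), & \text{if } r_3<1,\ r_1+r_2+r_3\ge1,\ r_2+r_3<1+r_1,\\[0.3em]
\frac{32}{3}, & \text{if } r_3<1,\ r_1+r_2+r_3<1.
\end{cases}
\]
\end{theorem}

The proof in \cite{MS} writes the slices of the hull as Minkowski combinations of two tetrahedra. It finds their eight facet normals and compares thirty-two inner products in eight technical lemmas. The mixed volumes are then assembled case by case, and a degenerate case is handled by continuity.

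\subsection{Our contribution}

We prove Theorem~\ref{thm:MS} without mixed volumes, facet normals or a limiting argument, and we derive the volume without dividing the parameter space into regions. Each envelope of the monomial is piecewise affine on some triangulation of the box. We show that one integration rule is exact for \emph{all} these triangulations, so there is no need to find out which ones occur. The volume comes out as a single expression (Theorem~\ref{thm:main}).

Several ingredients have earlier sources. Describing envelopes by subdivisions of the domain is standard; see Tawarmalani, Richard and Xiong \cite{TRX}. The facts about the cube in Lemma~\ref{lem:tetra} are classical, and the angle count we use is familiar from proofs of Pick's theorem. The closest antecedent of the integration rule is due to Gelfand, Kapranov and Zelevinsky \cite{GKZ}; see \cite[Section~2]{HSYY} for the case of the cube. They integrate piecewise affine functions by means of a weight at each vertex, and the weight vectors span the \emph{secondary polytope}. For the cube, this polytope is the Minkowski sum of a point, six segments and the Newton polytope of the $2\times2\times2$ hyperdeterminant. Our Equation~\eqref{eq:split} is an elementary form of that known decomposition. We prove it directly and use none of their theory. What we add is the resulting seven-point formula for the hull volume and the short proof of Theorem~\ref{thm:MS}.

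\subsection{Organization}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:background} recalls the one standard fact that we quote. Section~\ref{sec:geometric} describes what all triangulations of the cube have in common. Section~\ref{sec:prelim} normalizes the box and proves the integration rule. Section~\ref{sec:main} computes the volume, and Section~\ref{sec:conclusion} comments on the scope of the method.

\section{Notation}\label{sec:notation}

Let $C:=[-1,1]^3$. Its set of vertices is $V:=\{-1,1\}^3$, and its set of facet centers is $F:=\{\pm\be_1,\pm\be_2,\pm\be_3\}$. A segment joining two vertices is an edge of $C$, a \emph{facet diagonal}, or a \emph{main diagonal} $[\bv,-\bv]$. The two regular tetrahedra inscribed in $C$ are
\[
T^{\pm}:=\conv\{\bv\in V: v_1v_2v_3=\pm1\}.
\]
Let $g$ be a real function defined on $V$. For a simplex $S$ with vertices in $V$, we write $\avg_S g$ for the mean of $g$ over the vertices of $S$. We also put
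\[
P(g):=\conv\{(g(\bv),\bv):\bv\in V\}\subset\R^4 .
\]
For $\by\in C$, let $\overline g(\by)$ and $\underline g(\by)$ be the largest and smallest $z$ with $(z,\by)\in P(g)$. These are the \emph{concave} and \emph{convex envelopes} of $g$. Both agree with $g$ on $V$, and
\begin{equation}\label{eq:integral}
\vol_4(P(g))=\int_C(\overline g-\underline g).
\end{equation}

\section{Background}\label{sec:background}

\begin{definition}[Triangulation]
A triangulation of $C$ is a set of three-dimensional tetrahedra with vertices in $V$ whose union is $C$, any two of which meet in a common, possibly empty, face. Its faces are these tetrahedra and all their faces. A function on $C$ is piecewise affine on the triangulation if it is affine on each of its tetrahedra.
\end{definition}

In particular, distinct faces of a triangulation have disjoint relative interiors.

\begin{lemma}[Standard; see Chapter 2 of \cite{DRS}]\label{lem:standard}
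For every $g:V\to\R$, each of $\overline g$ and $\underline g$ is piecewise affine on some triangulation of $C$. The two triangulations may differ.
\end{lemma}

Indeed, the upper faces of $P(g)$ project to a polyhedral subdivision of $C$ with vertices in $V$, and so do the lower faces. Any polyhedral subdivision can be refined to a triangulation without adding vertices.

\section{Geometric insight}\label{sec:geometric}

A triangulation can cover a facet center, or the origin, in only a few ways. For $\bp\in F$, let $\cS(\bp)$ consist of the two diagonals of the facet centered at $\bp$. Let $\cS(\bzero)$ consist of the four main diagonals together with $T^+$ and $T^-$. In both cases, every member of $\cS(\bp)$ is a simplex with barycenter $\bp$.

\begin{lemma}\label{lem:tetra}
In any triangulation of $C$:
\begin{enumerate}
\item[(i)] every tetrahedron has volume $4/3$, except that $T^\pm$, if present, has volume $8/3$;
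\item[(ii)] for each $\bp\in F\cup\{\bzero\}$, exactly one member of $\cS(\bp)$ is a face.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Delta$ be a tetrahedron of the triangulation. If three of its vertices lie in a facet of $C$, they span a triangle $B$ of area $2$. The fourth vertex $\bw$ lies in the opposite facet, so $\vol_3(\Delta)=\frac13\cdot2\cdot2=\frac43$.

Otherwise, each coordinate splits the four vertices into two pairs according to its sign. Different coordinates give different splittings, since $\Delta$ does not lie in a plane $y_i=\pm y_j$. Hence all three splittings of four points into pairs occur, and any two vertices agree in exactly one coordinate. The vertices therefore share the same product $v_1v_2v_3$, and $\Delta=T^\pm$. This is the cube with four corners removed, so its volume is $8-4\cdot\frac43=\frac83$.

(ii) At most one member of $\cS(\bp)$ is a face, because each has $\bp$ in its relative interior. Every facet of $C$ is cut into two triangles by a diagonal, which settles $\bp\in F$. For $\bp=\bzero$, take a tetrahedron $\Delta$ of the triangulation containing $\bzero$. If $\Delta=T^\pm$, we are done. Otherwise, with $B$ and $\bw$ as above, $\bzero$ lies on a segment from $\bw$ to a point of $B$. The ends of this segment lie in opposite facets, so that point is $-\bw$. Being an extreme point of $C$, it is a vertex of $B$. Thus $[\bw,-\bw]$ is an edge of $\Delta$.
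\end{proof}

\section{Preliminary results}\label{sec:prelim}

\subsection{Reducing to the cube}

\begin{lemma}\label{lem:normalize}
We have $\vol_4(\PH)=\ell_1^2\ell_2^2\ell_3^2\,\vol_4(P(g))$, where
\begin{equation}\label{eq:g}
g(\by):=y_1y_2y_3+r_1y_2y_3+r_2y_1y_3+r_3y_1y_2 .
\end{equation}
\end{lemma}

\begin{proof}
Expanding gives $\prod_i(r_i+y_i)=g(\by)+A(\by)$ with $A$ affine. Choose signs $\sigma_i\in\{-1,1\}$ with $c_i=\sigma_i|c_i|$, and define an affine map $(z,\by)\mapsto(f,\mathbf{x})$ by
\[
x_i=\sigma_i\ell_i(r_i+y_i),\qquad f=\sigma_1\sigma_2\sigma_3\,\ell_1\ell_2\ell_3\,(z+A(\by)).
\]
Its linear part is triangular with determinant $\ell_1^2\ell_2^2\ell_3^2$. It carries the graph of $g$ over $C$ onto the graph of $x_1x_2x_3$ over the box. Finally, $g$ is affine in each variable separately, so the convex hull of its graph over $C$ is $P(g)$.
\end{proof}

\subsection{An integration rule for all triangulations}

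\begin{proposition}\label{prop:rule}
If $\varphi$ is piecewise affine on a triangulation of $C$, then
\[
\int_C\varphi=\frac13\sum_{\bv\in V}\varphi(\bv)+\frac23\sum_{\bp\in F}\varphi(\bp)+\frac43\,\varphi(\bzero).
\]
\end{proposition}

\begin{proof}
Fix $\bv\in V$ and consider the faces of the triangulation that contain $\bv$. Suppose that $t_\bv$ of them are tetrahedra, $\alpha_\bv$ are facet diagonals, $\beta_\bv$ are main diagonals, and $\gamma_\bv$ are equal to $T^+$ or $T^-$.

The plane $\bv^T\by=2$ separates $\bv$ from the other vertices and meets $C$ in a triangle. The tetrahedra at $\bv$ cut this triangle into $t_\bv$ small triangles, which meet face to face. Their vertices are the points where the edges of the triangulation at $\bv$ cross the plane. The three edges of $C$ give the corners of the large triangle, a facet diagonal gives the midpoint of a side, and a main diagonal gives the center. Summing the angles of all the small triangles, we get $\pi t_\bv=\pi+\pi\alpha_\bv+2\pi\beta_\bv$, that is,
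\[
t_\bv=1+\alpha_\bv+2\beta_\bv .
\]
The integral of an affine function over a tetrahedron is a quarter of the volume times the sum of the four vertex values. By Lemma~\ref{lem:tetra}(i), each tetrahedron thus gives weight $1/3$ to each of its vertices, and $T^\pm$ gives twice as much. Hence
\begin{equation}\label{eq:split}
3\int_C\varphi=\sum_{\bv\in V}(t_\bv+\gamma_\bv)\varphi(\bv)
=\sum_{\bv\in V}\varphi(\bv)+\sum_{\bv\in V}\alpha_\bv\varphi(\bv)+\sum_{\bv\in V}(2\beta_\bv+\gamma_\bv)\varphi(\bv).
\end{equation}
Now apply Lemma~\ref{lem:tetra}(ii), recalling that $\varphi$ is affine on every face. The second sum on the right adds the values of $\varphi$ at the ends of one diagonal in each facet, so it equals $2\sum_{\bp\in F}\varphi(\bp)$. The third sum involves only the one face $S$ that belongs to $\cS(\bzero)$. It counts either the two vertices of $S$ twice or the four vertices of $S$ once, so it equals $4\avg_S\varphi=4\varphi(\bzero)$.
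\end{proof}

\subsection{Computing the volume from seven gaps}

\begin{proposition}\label{prop:seven}
Let $g:V\to\R$ be arbitrary. For $\bp\in F\cup\{\bzero\}$, put
\[
\delta(\bp):=\max_{S\in\cS(\bp)}\avg_S g-\min_{S\in\cS(\bp)}\avg_S g .
\]
Then
\[
\vol_4(P(g))=\frac23\sum_{\bp\in F}\delta(\bp)+\frac43\,\delta(\bzero).
\]
\end{proposition}

\begin{proof}
Choose triangulations for $\overline g$ and $\underline g$ by Lemma~\ref{lem:standard}. Each $S\in\cS(\bp)$ has barycenter $\bp$, so $(\avg_S g,\bp)\in P(g)$ and
\[
\underline g(\bp)\le\avg_S g\le\overline g(\bp).
\]
By Lemma~\ref{lem:tetra}(ii), some $S\in\cS(\bp)$ is a face of the triangulation for $\overline g$. Since $\overline g$ is affine on this $S$ and agrees with $g$ at its vertices, the upper bound is attained. Likewise the lower bound is attained, so $\overline g(\bp)-\underline g(\bp)=\delta(\bp)$. Now apply Proposition~\ref{prop:rule} to each envelope and substitute into \eqref{eq:integral}. The sums over $V$ cancel.
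\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
For every box, with the variables numbered as in \eqref{eq:order},
\[
\vol_4(\PH)=\frac43\,\ell_1^2\ell_2^2\ell_3^2\Big(2\sum_{i=1}^3\max\{1,r_i\}+\max\{1,r_2+r_3-r_1\}+\max\{1,r_1+r_2+r_3\}\Big).
\]
\end{theorem}

\begin{proof}
We compute the seven gaps for the function $g$ in \eqref{eq:g}.

Let $\{i,j,k\}=\{1,2,3\}$. On the facet $y_i=\pm1$, the function $g$ is $(r_i\pm1)y_jy_k$ plus a linear function of $(y_j,y_k)$. The linear function averages to zero on both diagonals. The product $y_jy_k$ is $1$ at the ends of one diagonal and $-1$ at the ends of the other. Therefore
\begin{equation}\label{eq:facets}
\delta(\be_i)+\delta(-\be_i)=2|r_i+1|+2|r_i-1|=4\max\{1,r_i\}.
\end{equation}

For the origin, observe that $g(\bv)=v_1v_2v_3\,(1+\br^T\bv)$ on $V$, where $\br=(r_1,r_2,r_3)$. Hence $\avg_{T^\pm}g=\pm1$. Each main diagonal is $[\bv,-\bv]$ for a unique vertex $\bv$ of $T^+$, and the average of $g$ on it is $\br^T\bv$. These four averages are
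\[
r_1-r_2-r_3\ \le\ r_2-r_1-r_3\ \le\ r_3-r_1-r_2\ \le\ r_1+r_2+r_3 .
\]
Therefore
\begin{equation}\label{eq:center}
\delta(\bzero)=\max\{1,r_1+r_2+r_3\}+\max\{1,r_2+r_3-r_1\}.
\end{equation}
Substituting \eqref{eq:facets} and \eqref{eq:center} into Proposition~\ref{prop:seven} and applying Lemma~\ref{lem:normalize} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MS}]
By \eqref{eq:order}, the five numbers that Theorem~\ref{thm:main} compares with $1$ form a chain:
\[
r_1\ \le\ r_2\ \le\ r_3\ \le\ r_2+r_3-r_1\ \le\ r_1+r_2+r_3 .
\]
The $k$th condition in Theorem~\ref{thm:MS} says that exactly $k-1$ of them are less than $1$. So the six conditions partition the parameter space. The expression in parentheses in Theorem~\ref{thm:main} takes the following values.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cll}
\hline
Case & Position of $1$ in the chain & Value\\
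\hline
1 & $1\le r_1$ & $2(r_1+2r_2+2r_3)$\\
2 & $r_1<1\le r_2$ & $2(2r_2+2r_3+1)$\\
3 & $r_2<1\le r_3$ & $2(r_2+2r_3+2)$\\
4 & $r_3<1\le r_2+r_3-r_1$ & $2(r_2+r_3+3)$\\
5 & $r_2+r_3-r_1<1\le r_1+r_2+r_3$ & $r_1+r_2+r_3+7$\\
6 & $r_1+r_2+r_3<1$ & $8$\\
\hline
\end{tabular}
\end{center}
Multiplying by $\frac43\ell_1^2\ell_2^2\ell_3^2$ gives the six formulae.
\end{proof}

\subsection{Example}

For the box $[3,7]\times[-2,4]\times[-3,-1]$ considered in \cite{MS}, the half-lengths have product $6$ and the sorted ratios are $\br=(\frac13,2,\frac52)$. By \eqref{eq:facets}, the six facet gaps add up to $4(1+2+\frac52)=22$. By \eqref{eq:center}, the gap at the origin is $\frac{29}6+\frac{25}6=9$. The volume is
\[
6^2\left(\tfrac23\cdot22+\tfrac43\cdot9\right)=960,
\]
in agreement with \cite{MS}.

\section{Conclusions and further work}\label{sec:conclusion}

The volume of the trilinear hull is determined by the gaps between its envelopes at seven fixed points. Proposition~\ref{prop:seven} allows arbitrary values at the vertices, so after rescaling it gives the hull volume for every multilinear polynomial in three variables over every box.

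The argument uses dimension three in Lemma~\ref{lem:tetra} and in the angle count. It also uses the fact that every vertex of the hull lies over a vertex of the box. It therefore does not by itself cover longer products or the double McCormick relaxations studied in \cite{SL}. It would be interesting to find exact integration rules in those settings.

\end{document}
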